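# Game of Coins: Reward Design in an Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiegelman, Keidar and Tennenholtz showed that finitely many temporary reward changes move miners of distinct powers between any two equilibria of a multi-coin market, under any better-response learning. Their proof gives an exponential bound on the number of changes. Let $n$ be the number of miners, and let $W$ be their total power in units of the smallest miner. When every miner can mine every coin, we give a mechanism that uses $O(n^3+n^2\sqrt W)$ changes. This is optimal in the worst case for every bound on $W$ between $2n$ and $2^n$, already with two coins. When miners are restricted to subsets of the coins, the mechanism uses $O(n^3+n^{5/2}\sqrt W)$ changes. Miners of equal power are allowed if they can mine the same coins, and the target is then reached up to exchanging them.

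## 1 Introduction

Miners follow rewards, so a party that can raise a coin's reward for a while, say by paying high transaction fees, can influence where they work. Spiegelman, Keidar and Tennenholtz [1] showed how far this influence goes. In their game each miner picks one coin, and each coin splits its reward in proportion to mining power. A manipulator acts in *rounds*: it posts increased rewards and waits while the miners take improving steps, in an order it does not control, until none is left. The main theorem of [1] says that if all powers are distinct and every miner can mine every coin, finitely many rounds lead from any equilibrium to any other.

The manipulator pays for every round, so their number matters. The proof in [1] gives $O(2^n)$ rounds for $n$ miners. That paper asks how fast reward design converges, and what happens when some coins are open to only some miners. We address both questions.

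The difficulty is that when a large miner is drawn away from a coin, smaller miners take its place, and these must be drawn away in turn. We clear them with two kinds of rounds. One makes slow progress at a rate that does not depend on the size of the market. The other removes many small miners at once, at a rate that falls as the market grows. Balancing the two gives a square-root dependence on $W$, the total power divided by the smallest power. We then show that in the worst case no mechanism does better.

Our contributions are the following. Throughout, miners of equal power are assumed to have access to the same coins, and targets are reached up to exchanging such miners.

1. When all miners can mine all coins, we move the system from any configuration to any other in $O(n^3+n^2\sqrt W)$ rounds, each with at most $n^2$ miner steps (Section 4).
2. When miners are restricted to subsets of the coins, we reach every feasible target in $O(n^3+n^{5/2}\sqrt W)$ rounds (Section 4).
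3. When all miners can mine all coins, we give a schedule of $O(n^3+nW\log n)$ rounds that is fixed in advance. It depends on neither the initial configuration nor the miners' choices (Section 5).
4. We prove that the round bound in item 1 is optimal in the worst case, for every bound on $W$ between $2n$ and $2^n$. With no bound on $W$, the worst case is $\Theta(2^n)$ rounds. The algorithm of [1] is not optimal: it can take $\Omega(W/\log W)$ rounds on games where ours takes $O(\sqrt W\log^2W)$ (Section 6).

The more technical proofs appear in Appendices A–D.

### 1.1 Related work

The closest work is [1], and we take three ideas from it. We place miners in decreasing order of power while carrying the smaller ones along. We move the smallest misplaced miner first. We keep large miners in place by equalizing the revenue per unit of power across coins. We know of no earlier improvement of its round bound, and of no earlier lower bound for this problem.

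With fixed rewards, the game is strategically equivalent to selfish load balancing on related machines, where equilibrium existence and convergence follow from a lexicographic argument [2, 3]. The observations in Section 3 are elementary facts of the kind used in that literature. An argument similar to Observation 3, for a prescribed order of moves, appears in [4]. Other models of miners choosing between chains are studied in [5, 6].

Equilibrium selection by payments is studied in $k$-implementation [7], in minimum-cost equilibrium transition [8], and in the steering of no-regret learners [9]. The designer in those works can pay players individually. Ours sets only one number per coin.

## 2 Model

There is a finite set $C$ of coins, and there are $n\ge2$ miners $p_1,\dots,p_n$ with powers $m_1\ge\dots\ge m_n$. We scale the powers so that $m_n=1$, and put $W=\sum_j m_j$. We also write $m_p$ for the power of a miner $p$, and $m(P)$ for the total power of a set $P$. *Lighter* always means of strictly smaller power.

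Each miner is *eligible* for a nonempty set of coins. The game is *unrestricted* if all miners are eligible for all coins. Miners of equal power are *twins*, and we assume that twins are eligible for the same coins. The reward design theorem of [1] concerns unrestricted games without twins.

A *configuration* $s$ assigns each miner $p$ a coin $s.p$ for which it is eligible. The *load* $M_c(s)$ is the total power on coin $c$. Under rewards $H:C\to\mathbb R_{>0}$, a miner $p$ on $c$ earns $m_pH(c)/M_c(s)$. A *better-response step* is a move of one miner to an eligible coin that strictly raises its payoff. A configuration with no such step is *stable*, or an *equilibrium*.

We use one known result: for any powers and any fixed rewards, every sequence of better-response steps in an unrestricted game is finite ([1, Theorem 1]; see also [3]). Restrictions only remove steps, so this also holds in restricted games.

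Let $F$ be the original rewards, and let $F_{\max}=\max_cF(c)$. In a *round*, the manipulator posts rewards $H\ge F$, and the miners take arbitrary better-response steps until the configuration is stable under $H$. A *mechanism* knows the game and chooses the rewards of each round, possibly using the whole history. Its goal is to lead from a configuration $s_0$ to one *equivalent* to a target $s_f$, meaning equal to it up to a permutation of twins. If $s_f$ is an equilibrium under $F$, the system stays there when $F$ is restored.

With twins, equivalence is all one can ask for. Suppose that two twins are the only miners and must trade places between two coins. They must share a coin on the way, and the learning process can then always let the wrong one leave.

## 3 Better-response learning under capacities

Only ratios of rewards affect the miners' steps. We therefore describe rewards by *capacities* $K:C\to[1/2,2W]$. To *post* $K$ is to post $H=2F_{\max}K$, so that
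$$F(c)\le H(c)\le4WF_{\max}.$$
The *congestion* of $c$ is $M_c/K(c)$, and its *slack* is $\sigma_c=K(c)-M_c$. A move of $p$ from $c$ to an eligible coin $e$ is a better response exactly when
$$\frac{M_e+m_p}{K(e)}<\frac{M_c}{K(c)}.\tag{1}$$

We say that $K$ *leaves total slack $\sigma$* in a configuration if the coins can be divided into two classes:

- *closed* coins, which are empty and have capacity $1/2$;
- *open* coins, whose slacks are nonnegative and sum to $\sigma$.

**Observation 1.** *If $K$ leaves total slack $\sigma$, this remains true after every better-response step, with the same open coins. A miner $p$ can enter only a coin whose slack exceeds $m_p$. In particular, no miner of power at least $\sigma$ moves.*

*Proof.* The right side of (1) is at most 1, so a step to $e$ requires $\sigma_e>m_p\ge1$. Thus $e$ is open and its slack stays positive. The coin that $p$ leaves is open and gains the slack that $e$ loses. ∎

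**Observation 2.** *In a stable configuration, if $q$ is on $e$ and is eligible for $d\ne e$, then $\sigma_eK(d)\ge K(e)(\sigma_d-m_q)$.*

*Proof.* By (1), stability gives $1-(\sigma_d-m_q)/K(d)\ge1-\sigma_e/K(e)$. ∎

**Observation 3.** *A round in which all steps are between the same two coins has at most $n^2$ steps.*

*Proof.* Split the steps into maximal runs in one direction. Each run has at most $n$ steps. Suppose a run ends with $p$ moving from $c$ to $d$, and let $x$ be the load of $c$ just before that step. Throughout the next run, the congestion of $d$ is below $x/K(c)$, and the load of $c$ is at least $x-m_p$. By (1), every miner that moves in that run is lighter than $p$. Hence there are at most $n$ runs. ∎

## 4 Reward design: reaching the target in few rounds

### 4.1 Reward design algorithm

The algorithm has $n$ stages. Stage $i$ gathers on $d=s_f.p_i$ all of $p_i,\dots,p_n$ that are eligible for $d$, and leaves $p_1,\dots,p_{i-1}$ in place. It brings the miners in one at a time, from the lightest up, each in its own *phase*.

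Consider the phase of a miner $p$ that is eligible for $d$ but is on a coin $c\ne d$. Put $m=m_p$, and let $L$ be the set of miners that are lighter than $p$ and eligible for $d$. The phase starts with all of $L$ on $d$. The *residue* $R$ is the set of miners in $L\cup\{p\}$ that are currently off $d$, and $\mu=m(R)$. Initially $R=\{p\}$, and the phase ends when $R$ is empty.

For a configuration $s$ and a power $w$, define
$$K_{s,w}(d)=M_d(s)+w,\qquad K_{s,w}(e)=\max\{M_e(s),1/2\}\quad(e\ne d).$$
Let $\gamma$ be the minimum of 1 and all positive differences between powers, and let $\eta=\gamma/W$. From the current configuration $s$ we use two kinds of rounds.

- **Fine round.** Take a miner $q$ of least power in $R$. Post $K_{s,m_q}$, with the capacity of $q$'s coin divided by $1+\eta$.
- **Coarse round.** Post $K_{s,m}$.

Coarse rounds are effective when $\mu$ is far from both $0$ and $m$. We use fine rounds near these two ends.

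**Algorithm 1.**

```
for i = 1, ..., n:
    d := s_f.p_i
    for j = n, n-1, ..., i:
        if p_j is eligible for d and is not on d:      (phase of p = p_j)
            t := number of miners on p's coin if the game is
                 unrestricted, and 1 otherwise
            θ := sqrt(W / (n t))
            while R is nonempty:
                if θ ≤ μ ≤ m − θ: run a coarse round
                else: run a fine round
```

In a fine round, a twin of $q$ on the same coin may move instead of $q$. We then exchange their names. This does not alter the configuration at the start of the round, and all statements below are understood up to such exchanges.

### 4.2 Analysis

The next two lemmas describe single rounds. They are proved in Appendix A.

**Lemma 1.** *In a fine round, the first step takes $q$ to $d$, and after it the capacities leave total slack less than $m_q$. No further step is taken by a miner of power at least $m_q$. The new residue is $(R\setminus\{q\})\cup Z$, where $Z$ consists of miners lighter than $q$ and $m(Z)<m_q$.*

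To measure the progress of coarse rounds, let
$$\psi(x)=\frac1x-\frac1{m-x}\qquad(0<x<m).$$

**Lemma 2.** *In a coarse round, no miner of power at least $m$ moves, and the power $\mu'$ of the new residue is less than $\mu$. If $\mu'>0$ and $Y$ is the total capacity of the coins holding the new residue, then*
$$\psi(\mu')-\psi(\mu)\ge\frac{Y}{2W\mu'}.$$

Together they bound the length of a phase.

**Lemma 3.** *A phase ends after at most $\min\{2^{|L|},\,3n+6\sqrt{nW/t}\}$ rounds, and $p$ is the only miner of power at least $m$ that moves in it. In an unrestricted game, all its steps are between $c$ and $d$.*

*Proof.* By Lemmas 1 and 2, $\mu$ strictly decreases in every round, and no miner of power at least $m$ other than $p$ moves. The residues at the ends of the rounds are distinct subsets of $L$, so there are at most $2^{|L|}$ rounds.

Suppose the game is unrestricted. When the phase starts, every coin other than $c$ and $d$ holds only miners of power at least $m$, and these do not move. In each round such a coin is closed or has slack zero. By Lemma 1 and Observation 1, nobody enters it. By induction over the rounds, all steps are between $c$ and $d$, and $R$ lies on $c$.

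Next, $Y\ge t\mu'$ in every coarse round with $\mu'>0$. In a restricted game $t=1$, and this holds because slacks are nonnegative. In an unrestricted game, $c$ holds $R$ and $t-1$ miners of power at least $m$, so $Y=K(c)\ge(t-1)m+\mu\ge t\mu'$.

Since $\mu$ decreases, the coarse rounds are consecutive. Each starts with $|\psi(\mu)|\le1/\theta$. By Lemma 2, each except possibly the last raises $\psi$ by at least $t/(2W)$. Their number is therefore at most
$$1+\frac{4W}{t\theta}=1+4\sqrt{nW/t}.$$

A fine round with $Z\ne\emptyset$ strictly lowers the least power in $R$, which cannot happen $n$ times in a row. A fine round with $Z=\emptyset$ lowers $\mu$ by at least 1. Thus any $n$ consecutive fine rounds lower $\mu$ by at least 1. The rounds that start with $\mu>m-\theta$ are consecutive and fine, so there are at most $n(\theta+1)$ of them. The same holds for the rounds that start with $\mu<\theta$. This gives at most $2n+2\sqrt{nW/t}$ fine rounds. Adding the two counts proves the lemma. ∎

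**Theorem 1.** *Consider a game in which twins are eligible for the same coins, and any two configurations $s_0,s_f$. Under every better-response learning, Algorithm 1 leads from $s_0$ to a configuration equivalent to $s_f$, with rewards at most $4WF_{\max}$.*

1. *It uses at most $\min\{2^{n+1},\,3n^3+6n^{5/2}\sqrt W\}$ rounds.*
2. *If the game is unrestricted, it uses at most $3n^3+18n^2\sqrt W$ rounds, each with at most $n^2$ steps.*

*Proof.* In stage $i$, once index $j$ has been processed, all of $p_j,\dots,p_n$ that are eligible for $d$ are on $d$. This follows by downward induction on $j$. The hypothesis for $j+1$ puts $L$ on $d$, as the phase requires. By Lemma 3, the phase ends with $L\cup\{p_j\}$ on $d$ and does not move the twins of $p_j$. It also does not move $p_1,\dots,p_{j-1}$. Hence after stage $i$ the miners $p_1,\dots,p_i$ are on their target coins.

The phase of $p_j$ has $|L|\le n-j$, and $\sum_i\sum_{j\ge i}2^{n-j}<2^{n+1}$. There are at most $n^2$ phases, each with $t\ge1$. Item 1 now follows from Lemma 3.

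In an unrestricted game, stage $i\ge2$ starts with $p_{i-1},\dots,p_n$ on one coin. If that coin is $d$, the stage has no phases. Otherwise the phase of $p_j$ has $t\ge j-i+2$. The stage then takes at most
$$3n^2+6\sqrt{nW}\sum_{t=1}^nt^{-1/2}\le3n^2+12n\sqrt W$$
rounds. Stage 1 takes at most $3n^2+6n^{3/2}\sqrt W$ rounds. Summing gives the round bound of item 2. The step bound follows from Lemma 3 and Observation 3. ∎

## 5 Reward design without observing the miners

Algorithm 1, like the algorithm of [1], inspects the configuration after every round. In unrestricted games we can avoid this by replacing $\mu$ with an upper bound that is computed in advance. Each round still lasts until the miners are stable.

**Theorem 2.** *For every unrestricted game and target $s_f$, there is a fixed sequence of $O(n^3+nW\log n)$ reward functions, all at most $4WF_{\max}$, with the following property. Posted in successive rounds, it leads from every initial configuration to one equivalent to $s_f$, under every better-response learning.*

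*Proof.* First post capacity $2W$ on $s_f.p_1$ and capacity 1 elsewhere. A miner off $s_f.p_1$ has congestion at least 1 and would have at most $1/2$ there. So this round gathers all miners on $s_f.p_1$, which completes stage 1.

We now follow the phases of stages $2,\dots,n$. The configuration at the start of each phase is known in advance, up to twins. Consider the phase of $p_j$ in stage $i$, from $c$ to $d$. Let $B$ and $B'$ be the loads that $c$ and $d$ should have when it ends. The miners $p_{i-1},\dots,p_{j-1}$ remain on $c$, so $B\ge j-i+1$.

Begin with the fine round for $q=p_j$, whose capacities are known in advance. As in Lemma 3, it leaves a residue $R\subseteq L$ on $c$, with $\mu<m$. Put $\delta=Bm/(4W)$ and $\nu=m$. While $\nu>0$, post
$$K(c)=B+\nu,\qquad K(d)=B'+m-\nu,\qquad K(e)=\max\{M_e,1/2\}\quad(e\ne c,d),$$
and then replace $\nu$ by
$$\nu'=\max\big(\{0,\ \nu-\delta\}\cup\{m_l:m_l<\nu\}\big).$$

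We claim that $\mu\le\nu$ is maintained. If it holds when a round starts, the slacks of $c$ and $d$ are $\nu-\mu$ and $m-\nu+\mu$, so $K$ leaves total slack $m$. By Observation 1, only miners of $L$ move, and only between $c$ and $d$. In particular, the other loads stay at their known values.

Suppose the new residue is nonempty and has power $\mu'$, and let $q$ be a member of least power. Observation 2, with $\sigma_d=m-\sigma_c$, gives
$$\nu-\mu'=\sigma_c\ge\frac{K(c)(m-m_q)}{K(c)+K(d)}\ge\frac{B(m-m_q)}{2W}>0.$$
If $q$ is the only member, then $\mu'=m_q$ is a power below $\nu$. Otherwise $m_q\le\mu'/2\le m/2$, and so $\mu'\le\nu-\delta$. In both cases $\mu'\le\nu'$, as claimed.

The residue is therefore empty when $\nu=0$. Each update lowers $\nu$ by $\delta$, or to one of the $n$ powers, or to zero. The phase thus has at most $n+2+4W/(j-i+1)$ rounds. Summing over $i$ and $j$ completes the proof. ∎

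## 6 No mechanism is faster in the worst case

We consider unrestricted games with two coins $a,b$ and distinct powers. In our construction, whenever a miner leaves $a$, a prescribed set of lighter miners takes its place.

Let $\beta=1-m_1/W$ and $3\le h\le n$. A *refill system of height $h$* assigns to each $j\ge3$ a set $Z_j\subseteq\{p_l:l>\max(j,h)\}$ such that
$$m_j-m(Z_j)\ge\beta(m_2-m_l)\qquad\text{for every }p_l\in Z_j\cup\{p_j\}.\tag{2}$$
Define recursively
$$T_j=1+\sum_{p_l\in Z_j}T_l.$$
This counts the departures needed to clear $p_j$ and all its successive replacements from $a$.

We choose a target in which $p_2,\dots,p_h$ alternate between the coins. As in the Tower of Hanoi, the lighter miners must then cross back and forth. Appendix B proves the resulting bound.

**Lemma 4.** *Suppose $n\ge5$, the powers are distinct, $m_3+m_5\ge m_2$, and there is a refill system of height $h$. Then there are rewards $F$ on two coins, equilibria $s_0,s_f$ under $F$, and a deterministic better-response rule under which every sequence of rounds from $s_0$ to $s_f$ has length at least*
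$$\sum_{\substack{2\le j<h\\ j\text{ even}}}\ \sum_{l=j+2}^nT_l.$$

Applying the lemma to three families of powers (Appendix C) gives the following.

**Theorem 3.** *Let $n$ be sufficiently large and $2n\le\Lambda\le2^n$. There is an unrestricted two-coin game with $n$ miners of distinct powers and $W\le\Lambda$, together with two equilibria and a deterministic better-response rule, for which every mechanism needs $\Omega(n^3+n^2\sqrt\Lambda)$ rounds to lead from the first equilibrium to the second. If $W$ is not bounded, there is such a game that needs at least $2^{n-3}-1$ rounds.*

These bounds match Theorem 1 up to constant factors. They hold for every successful execution, so neither randomization nor knowledge of the learning rule helps. They also apply to best-response learning, which coincides with better-response learning on two coins. For $2n\le\Lambda\le n^2/\log n$, they show that the fixed schedule of Theorem 2 is worst-case optimal even among mechanisms that observe the miners.

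Finally, a sharper analysis of the earlier algorithm could not give Theorem 1 (Appendix D).

**Proposition 1.** *There are two-coin games with distinct powers and $W=\Theta(n2^n)$ on which the algorithm of [1] can take $\Omega(W/\log W)$ rounds, whereas Algorithm 1 always takes $O(\sqrt W\log^2W)$.*

## 7 Discussion

For unrestricted games with $W\le\Lambda$, where $2n\le\Lambda\le2^n$, the worst-case number of rounds is $\Theta(n^3+n^2\sqrt\Lambda)$. Several questions remain. For restricted games, our bounds differ by a factor of up to $\sqrt n$. Our lower bound uses two coins, and we do not know the exact worst case for each larger number of coins. We also do not know whether observing the miners is necessary for optimal speed when $W$ is large. Finally, our mechanisms, like that of [1], use exact powers and assume that miners respond to arbitrarily small gains. It would be useful to know which targets remain reachable when switching has a cost.

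## References

[1] A. Spiegelman, I. Keidar and M. Tennenholtz. Game of Coins. arXiv:1805.08979, 2018; ICDCS 2021. Our references are to the arXiv version.

[2] D. Fotakis, S. Kontogiannis, E. Koutsoupias, M. Mavronicolas and P. Spirakis. The structure and complexity of Nash equilibria for a selfish routing game. ICALP 2002.

[3] E. Even-Dar, A. Kesselman and Y. Mansour. Convergence time to Nash equilibrium in load balancing. *ACM Transactions on Algorithms* 3(3), 2007.

[4] G. Siialov, A. Suzdaltsev and I. Zhukov. Congestion games with resource-dependent weights and weight-scaled payoff functions. arXiv:2612.37137, 2026.

[5] Y. Kwon, H. Kim, J. Shin and Y. Kim. Bitcoin vs. Bitcoin Cash: coexistence or downfall of Bitcoin Cash? IEEE Symposium on Security and Privacy, 2019.

[6] G. Bissias, B. N. Levine and D. Thibodeau. Greedy but cautious: conditions for miner convergence to resource allocation equilibrium. arXiv:1907.09883, 2019.

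[7] D. Monderer and M. Tennenholtz. $k$-Implementation. EC 2003.

[8] H. Huang, Z. Wang, Z. Wei and J. Zhang. Cost minimization for equilibrium transition. arXiv:2312.07603, 2023.

[9] B. H. Zhang et al. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221, 2023.

## Appendix A. Reward design: proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $e_0$ be the coin of $q$. When the round starts, $e_0$ has congestion $1+\eta$, the coin $d$ has congestion below 1, and every other nonempty coin has congestion 1. By the choice of $q$, all miners lighter than $q$ and eligible for $d$ are on $d$. Consider the possible first steps.

- A miner that enters $e_0$ gets congestion above $1+\eta$.
- A miner that enters a coin $e\ne d,e_0$ gets congestion at least $1+1/W$ if $e$ is nonempty, and at least 2 otherwise. Both values are at least $1+\eta$.
- A miner heavier than $q$ that enters $d$ gets congestion at least $1+\gamma/(M_d+m_q)\ge1+\eta$.
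- A miner of power $m_q$ that enters $d$ gets congestion exactly 1.

So the available better responses are exactly the moves to $d$ of $q$ and of its twins on $e_0$. After exchanging names if necessary, the first step is taken by $q$.

After this step, $d$ has slack zero, and every coin other than $d$ and $e_0$ is closed or has slack zero. The slack of $e_0$ is
$$\sigma=m_q-\frac{\eta M_{e_0}(s)}{1+\eta}.$$
The subtracted term is positive and less than $\gamma\le1$, so $0<\sigma<m_q$. By Observation 1, only miners lighter than $q$ move from now on. At this moment, all of them that are eligible for $d$ are on $d$. Let $Z$ be the set of those that end the round off $d$. Then $m(Z)$ is the final slack of $d$, so $m(Z)\le\sigma<m_q$. ∎

**Proof of Lemma 2.** A coarse round starts with $0<\mu<m$, and its capacities leave total slack $m$. By Observation 1, only miners lighter than $p$ move. Put $\Delta=\mu-\mu'$, which is the increase in the load of $d$. At the end of the round, $d$ has slack $m-\Delta$, and the other open coins have total slack $\Delta\ge0$. In particular $\mu'\le\mu<m$. If $\mu'=0$, we are done.

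Otherwise, let $e$ be a coin holding a member $q$ of the new residue. Since $m_q\le\mu'$, Observation 2 gives
$$\sigma_eK(d)\ge K(e)(m-\Delta-\mu').$$
Summing over these coins yields $\Delta K(d)\ge Y(m-\Delta-\mu')$. They are all open, so $K(d)+Y\le W+m\le2W$. Hence
$$\Delta\ge\frac{Y(m-\mu')}{2W}>0.$$
Finally,
$$\psi(\mu')-\psi(\mu)=\frac{\Delta}{\mu\mu'}+\frac{\Delta}{(m-\mu)(m-\mu')}
\ge\frac\Delta m\Big(\frac1{\mu'}+\frac1{m-\mu'}\Big)=\frac{\Delta}{\mu'(m-\mu')}\ge\frac Y{2W\mu'}.\qquad∎$$

## Appendix B. Lower bound: proof of Lemma 4

Given rewards $H$, put $\alpha=H(a)/(H(a)+H(b))$, and let $X$ be the load of $a$. Rearranging the payoff comparison shows that a miner $p$ has a better response exactly when
$$X>\alpha(W+m_p)\ \text{ if $p$ is on }a,\qquad X+m_p<\alpha(W+m_p)\ \text{ if $p$ is on }b.\tag{3}$$
Since $0<\alpha<1$, if any miner on a coin has a better response, so does the lightest miner on that coin.

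**The learning rule.** Repeatedly perform the first applicable *operation* in this list.

- **(O1)** If $p_2$ is on $a$ and has a better response, move it to $b$.
- **(O2)** If the lightest miner $p_j$ on $a$ has a better response, move it to $b$. If also $j\ge3$, $p_2$ is on $a$ and $p_1$ is on $b$, then *refill*: move the miners of $Z_j$ to $a$ in order of index.
- **(O3)** If the lightest miner on $b$ has a better response, move it to $a$.

We check that a refill consists of better responses. The miners of $Z_j$ are lighter than $p_j$, so they are on $b$. Let $X$ be the load of $a$ before the operation. As (O1) does not apply, $X\le\alpha(W+m_2)$. As $p_j$ has a better response and $p_1$ is on $b$, we have $\alpha<X/W\le\beta$. By (2), the load $X'$ after the operation satisfies
$$X'\le\alpha(W+m_2)-\beta(m_2-m_l)<\alpha(W+m_l)\qquad\text{for all }p_l\in Z_j\cup\{p_j\}.$$
By (3), each step of the refill is a better response. Moreover, every miner now on $a$ is in $Z_j$ or is heavier than $p_j$. Hence:

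$(*)$ Immediately after an operation (O2) with a refill, even an empty one, no miner on $a$ has a better response.

The rule takes only better-response steps and stops exactly at stable configurations, so it is a valid learning rule.

**The equilibria.** Let $s_f$ put $p_j$ on $a$ if $j$ is even and $j\le h$, and on $b$ otherwise. Put $F(c)=M_c(s_f)$ for both coins. Under $F$ we have $\alpha W=M_a(s_f)$, so $s_f$ is stable by (3).

Let $s_0$ be the equilibrium that the rule reaches under $F$ when all miners start on $b$. During this run, $p_2$ could first leave $b$ only as its lightest miner, with $p_1$ still there. At that moment we would have
$$X=W-m_1-m_2\ge W-m_1-m_3-m_5\ge M_a(s_f)=\alpha W,$$
and (3) forbids the move. Thus $p_2$ is on $b$ in $s_0$.

**Last moves.** Fix any sequence of rounds from $s_0$ to $s_f$, and number its operations consecutively. For $2\le j\le h$, let $\tau_j$ be the last operation that moves $p_j$. We show that these exist and that $\tau_2<\dots<\tau_h$.

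The miner $p_2$ must move, and its last move is to $a$, by (O3). The miners $p_3,\dots,p_h$ belong to no refill set, so they move only when they are lightest on their coins. Hence, for $j<h$, right after $\tau_j$ the miner $p_{j+1}$ is on the target coin of $p_j$. Its own target is the other coin, so it moves later. This proves the claim by induction.

After $\tau_2$, the miner $p_2$ stays on $a$, so (O1) is never performed. The miner $p_1$ is on $b$ throughout this period, since it ends there and cannot leave $a$ while $p_2$ is on $a$. Therefore every operation after $\tau_2$ moves only miners of index at least 3, and every (O2) includes its refill.

**Counting rounds.** Let $\Phi$ be the sum of $T_l$ over the miners $p_l$ on $a$ with $l\ge3$. After $\tau_2$, each (O2) lowers $\Phi$ by exactly 1, and each (O3) raises it by at least 1. By $(*)$, two operations (O2) cannot be consecutive within a round. So after $\tau_2$, any block of consecutive operations within one round lowers $\Phi$ by at most 1.

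Take an even $j$ with $2\le j<h$. Right after $\tau_j$, all miners of index greater than $j$ are on $a$. Right after $\tau_{j+1}$, those of them on $a$ are exactly the members of $Z_{j+1}$. Miners of index at most $j$ do not move in between. The operations in $(\tau_j,\tau_{j+1}]$ therefore lower $\Phi$ by
$$\sum_{l>j}T_l-(T_{j+1}-1)=1+\sum_{l\ge j+2}T_l.$$
They must span at least this many rounds, so at least $\sum_{l\ge j+2}T_l$ rounds have their first operation in this interval. The intervals are disjoint, and summing over $j$ proves the lemma. ∎

## Appendix C. Lower bound: proof of Theorem 3

If $h\ge n/4$ and $T_l\ge T$ for all $3\le l\le h$, Lemma 4 gives $\Omega(n^2T)$ rounds.

**The range $2n\le\Lambda\le16n^2$.** Here it suffices to prove $\Omega(n^3)$. Let $h=\lfloor n/2\rfloor$, $m_1=2$ and $m_2=3/2$. For $j\ge3$, let
$$m_j=3/2-g_j,\qquad g_j=n^{j-n}/2.$$
Then $m_n=1$, $W\le2n$, $\beta\le1-1/n$ and $m_3+m_5\ge m_2$.

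Put $Z_n=\emptyset$, for which (2) is immediate. For $3\le j<n$, put $Z_j=\{p_l\}$ with $l=\max(j,h)+1$. Condition (2) holds because
$$m_j-m_l=g_l-g_j\ge(1-1/n)g_l\ge\beta g_l\ge\beta g_j.$$
For $3\le j\le h$ we get $T_j=n-h+1>n/2$, which gives $\Omega(n^3)$ rounds.

**The range $16n^2\le\Lambda\le2^n$.** Let
$$r=\lfloor\log_4(\Lambda/n^2)\rfloor-1,\qquad N=\lfloor n/4\rfloor,\qquad h=n-N-r.$$
Then $1\le r\le n/2$, $h\ge n/4$ and $2^r\ge\sqrt\Lambda/(4n)$. From lightest to heaviest, the miners and their refill sets are as follows.

1. There are $N$ miners with powers $1,\,1+1/N,\,\dots,\,2-1/N$. The lightest has an empty refill set, and each of the others is refilled by the next lighter one. The heaviest has $T=N$.
2. There are $r$ miners with powers $2^u$, for $1\le u\le r$. Each is refilled by the heaviest miner of group 1 together with all lighter miners of group 2. This set has power $2^u-1/N$. By induction, the miner of power $2^u$ has $T=2^{u-1}(N+1)$.
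3. For $2\le j\le h$, the miner $p_j$ has power $2^r+(h+1-j)/n$. For $j\ge3$, it is refilled by the miner of power $2^r$.
4. The miner $p_1$ has power $n^2m_2^2$.

We have $m_j-m(Z_j)\ge1/n$ for every $j\ge3$, while $\beta m_2\le nm_2^2/m_1=1/n$. So (2) holds. For large $n$ we have $h\ge5$, and hence $m_3+m_5\ge m_2$. Since $m_2\le\frac32\,2^r$,
$$W\le n^2m_2^2+nm_2\le4^{r+1}n^2\le\Lambda.$$
For $3\le j\le h$ we get $T_j>2^{r-1}(N+1)\ge\sqrt\Lambda/32$. This gives $\Omega(n^2\sqrt\Lambda)$ rounds, and $n^2\sqrt\Lambda\ge n^3$ in this range.

**Unbounded $W$.** Let $h=3$. Put $m_j=2^{n-j}$ for $j\ge3$, $m_2=m_3+1$ and $m_1=nm_2^2$. Let $Z_j$ consist of all miners lighter than $p_j$. Then $m_j-m(Z_j)=1\ge\beta m_2$, $m_3+m_5\ge m_2$ and $T_j=2^{n-j}$. Lemma 4 gives at least $\sum_{l\ge4}2^{n-l}=2^{n-3}-1$ rounds. ∎

## Appendix D. Proof of Proposition 1

Stage $i\ge2$ of the algorithm of [1] starts with $p_1,\dots,p_{i-1}$ on their target coins and with $p_i,\dots,p_n$ on $s_f.p_{i-1}$. In each round, it takes the lightest miner $p_j$ that is off $d=s_f.p_i$. It posts rewards proportional to $M_d+m_{j-1}$ on $d$ and to $M_e$ on every other coin $e$. The stage ends when $p_i,\dots,p_n$ are all on $d$.

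Let
$$m_j=(2+1/n)^{n-j}\quad(j\ge2),\qquad m_1=3(n+1)\sum_{j\ge2}m_j.$$
Then $W=\Theta(n2^n)$. The target puts $p_2$ on $a$ and all other miners on $b$. It is an equilibrium for $F(c)=M_c(s_f)$. Stage 3 starts with $p_2,\dots,p_n$ on $a$.

Consider a round of stage 3 in which the lightest miner on $a$ is $p_j$, with $j\ge3$. In the notation of (3), $X=\alpha(W+m_{j-1})$ and $\alpha\le1/(3(n+1))$. So $p_j$ has a better response. Let it move to $b$, and then let all lighter miners move to $a$. Since $\sum_{l>j}m_l<m_j\,n/(n+1)$ and $m_{j-1}\le3m_j$, the resulting load satisfies
$$X'<X-\frac{m_j}{n+1}\le X-\alpha m_{j-1}=\alpha W.$$
By (3), these moves are better responses, and afterwards no miner on $a$ has one. The lightest miner on $b$ is $p_j$, and $X'+m_j\ge X>\alpha(W+m_j)$. Hence the configuration is stable.

Read the indicators of $p_3,\dots,p_n$ being on $a$ as a binary number, with $p_n$ as the least significant digit. Each round lowers this number by exactly one. The stage therefore takes $2^{n-2}-1=\Omega(W/\log W)$ rounds. Since $n=\Theta(\log W)$, Theorem 1 bounds Algorithm 1 on the same game by $O(\sqrt W\log^2W)$ rounds. ∎
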